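# Double-Regularized Distances for Second-Order Cones and the Limits of the Quasi D-Function

Claude

*Autonomous unpublished manuscript*

**Abstract** On the nonnegative orthant, a rescaled Bregman distance plus a quadratic term can give an interior proximal method that is Fejér monotone in the Euclidean norm. Pan and Chen (J. Optim. Theory Appl. 138:95–113, 2008) remarked that their quasi D-function on the second-order cone, being inseparable, is not such a double regularization. We determine how far this obstacle can be removed. Consider a $C^3$ kernel that works on the orthant and whose rescaled quasi D-function is convex. In dimension at least three, this function gives an always convergent method for monotone problems only when the kernel is the entropy. For every other such kernel, including the logarithm, one affine problem in two variables defeats the method for every quadratic weight and all sufficiently small constant steps. On the other hand, an integral formula extends every rescaled Bregman double regularization to every symmetric cone, with no loss in the constants. Under standard assumptions, the resulting algorithm converges for all solvable maximal monotone problems, and does so linearly under an error bound. In particular, we obtain a logarithmic-quadratic distance on the second-order cone in closed form.

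**Keywords** Quasi D-functions · Double regularization · Logarithmic-quadratic proximal method · Second-order cone · Symmetric cone

## 1 Introduction

We study the problem of finding $\zeta\in\mathbb R^m$ such that

$$0\in T(\zeta)+N_{\mathcal F}(\zeta),\qquad \mathcal F:=\{\zeta\in\mathbb R^m\mid A\zeta+b\in\mathcal K\}. \tag{1}$$

Here $T$ is maximal monotone, $N_{\mathcal F}$ is the normal cone map, $A$ is linear, and $\mathcal K$ is a symmetric cone. The main case is the second-order cone (SOC)

$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid |x_2|\le x_1\},$$

but products of such cones and semidefinite cones are included. The choice $T=\partial f$, $\mathcal K=\mathcal K^n$ corresponds to the convex second-order cone program of Pan and Chen [1].

The proximal point algorithm [2] solves (1) through subproblems that retain the constraint. Interior variants remove the constraint by using a Bregman distance [3, 4]. Their classical analysis for variational inequalities needs more than monotonicity; see [5]. For polyhedral sets, Auslender, Teboulle and Ben-Tiba [6, 7] overcame this restriction with the logarithmic-quadratic method. Silva and Eckstein [8] placed that method in the class of *double regularizations*. On $\mathbb R_+$, this class contains the functions $d(s,t)+\frac\nu2(s-t)^2$ with

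$$d(s,t):=\frac{\phi(s)-\phi(t)-\phi'(t)(s-t)}{\phi''(t)} \tag{2}$$

for suitable kernels $\phi$. The logarithmic-quadratic case is $\phi=-\log$. The theory rests on the following inequality for $D(x,y)=\sum_i d(x_i,y_i)$ and $\mathcal K=\mathbb R^n_+$:

$$\langle\nabla_1D(x,y),z-x\rangle\le\langle x-y,z-y\rangle,\qquad \forall x,y\in\operatorname{int}(\mathcal K),\ z\in\mathcal K. \tag{3}$$

For the SOC, Pan and Chen [1] introduced the quasi D-function

$$H(x,y)=\operatorname{tr}[\phi(x)-\phi(y)-\phi'(y)\circ(x-y)].$$

For convex minimization, they proved convergence of the values and optimality of the accumulation points. Other proximal distances on nonpolyhedral cones appear in [9–12]. In particular, [11] gives regularized distances designed to make the whole sequence converge in convex second-order cone programming. Pauwels [13] showed that, for continuous Legendre kernels on compact sets, the classical Bregman axioms force the set to be a polytope.

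Remark 3.1(iii) of [1] observes that $H$ is not a double regularization, because it is not separable. This leaves open whether (3), which is what the convergence theory uses, can survive on the SOC. We know of no earlier extension of (2) to $\mathcal K^n$, $n\ge3$, that has been shown to satisfy (3).

The purpose of this paper is to answer that question. The direct candidate is the *rescaled quasi D-function*

$$H_\phi(x,y):=\operatorname{tr}\big[\phi''(y)^{-1}\circ\big(\phi(x)-\phi(y)-\phi'(y)\circ(x-y)\big)\big]. \tag{4}$$

We prove the following.

- Let $n\ge3$. Among the $C^3$ kernels that work on the orthant and make $H_\phi(\cdot,y)$ convex, only the entropy gives (3). For the others the algorithm itself can fail on a monotone problem, however large the quadratic weight is (Proposition 5.2).
- Inseparability is nevertheless no obstacle. On any symmetric cone, (2) has a convex, essentially smooth extension satisfying (3) if and only if it has these properties on $\mathbb R_+$ (Proposition 3.1).
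- For $\phi=-\log$, the extension has a closed form on $\mathcal K^n$ (Proposition 3.2). A proper cone admits a logarithmic distance satisfying (3) exactly when it is contained in its dual cone (Proposition 3.3).

Our extension is an integral of squared norms of projections. The idea of integrating positive parts along a pencil comes from Frenkel's formula for the quantum relative entropy [14] and the divergences of Hirche and Tomamichel [15], which use traces of positive parts.

Section 2 collects background, and Sect. 3 constructs the distances. Section 4 treats the algorithm, Sect. 5 gives the counterexample, and Sect. 6 concludes.

We write $|\cdot|$ for the standard Euclidean norm, and reserve $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the space containing the cone. The adjoint of $A$ is $A^*$, the dual of a cone $C$ is $C^*$, and $\nabla_1$ is the gradient in the first argument.

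## 2 Preliminaries

We use standard facts on Jordan algebras from [16]. Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra of rank $r$ with unit $e$, and put $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Then $\mathcal K^*=\mathcal K$ and $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$.

Every $x$ has a spectral decomposition $x=\sum_i\lambda_i(x)c_i(x)$. The Jordan frame $\{c_i(x)\}\subset\mathcal K$ is orthonormal and sums to $e$. For a scalar function $g$, we write $g(x):=\sum_i g(\lambda_i(x))c_i(x)$.

For $\mathcal K^n$, we have $x\circ y=(x^Ty,\ x_1y_2+y_1x_2)$ and $\langle x,y\rangle=2x^Ty$. Moreover,

$$\lambda_i(x)=x_1+(-1)^i|x_2|,\qquad c_i(x)=\tfrac12\big(1,(-1)^ix_2/|x_2|\big),\qquad i=1,2,$$

where any unit vector replaces $x_2/|x_2|$ if $x_2=0$. We put $\det x=\lambda_1(x)\lambda_2(x)$.

If $g\in C^1(0,\infty)$, then $x\mapsto g(x)$ is $C^1$ on $\operatorname{int}(\mathcal K^n)$. Its Jacobian $\nabla g(x)$ is self-adjoint and satisfies $\nabla g(x)c_i(x)=g'(\lambda_i(x))c_i(x)$; see [1, Lemma 2.1].

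For $n\ge3$, any two vectors lie in a subalgebra isomorphic to the real symmetric $2\times2$ matrices. Hence, if $g$ is operator convex, then $x\mapsto g(x)$ is convex for the order of $\mathcal K^n$. This applies to $t^2$, $-\sqrt t$, $-\log t$ and $t\log t$ [17, Chap. V].

Finally, the projection $\Pi_C$ onto a closed convex cone $C$ satisfies

$$\|\Pi_Cv\|^2=\langle\Pi_Cv,v\rangle=\max_{u\in C}\{2\langle u,v\rangle-\|u\|^2\}, \tag{5}$$

$$\|v\|^2=\|\Pi_Cv\|^2+\|\Pi_{C^*}(-v)\|^2. \tag{6}$$

The maximum in (5) is attained at $\Pi_Cv$. It is a convex function of $v$ with gradient $2\Pi_Cv$. Also, $\|\Pi_Cv\|\ge\langle u,v\rangle$ for every unit vector $u\in C$. We abbreviate $\Pi_{\mathcal K}v$ to $v_+$.

## 3 Double-Regularized Distances and Their Properties

Throughout, $\phi\in C^2(0,\infty)$, $\phi''>0$, and $d$ is given by (2).

**Definition 3.1** A function $D(x,y)$, defined for $y\in\operatorname{int}(\mathcal K)$, is an *exact extension* of $d$ to $\mathcal K$ if the following hold.

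- **(P1)** $D(\cdot,y)$ is closed and convex, equals $+\infty$ outside $\mathcal K$, and is finite and $C^1$ on $\operatorname{int}(\mathcal K)$. Its value and gradient vanish at $y$, and $\|\nabla_1D(x,y)\|\to\infty$ as $x$ tends to a boundary point of $\mathcal K$.
- **(P2)** If $x=\sum_is_ic_i$ and $y=\sum_it_ic_i$ for one Jordan frame, with $s_i,t_i>0$, then $D(x,y)=\sum_id(s_i,t_i)$.
- **(P3)** Inequality (3) holds.

Put $G(x,y):=x-y-\nabla_1D(x,y)$. Then (3) reads $\langle G,x-z\rangle\le\|x-y\|^2$ for all $z\in\mathcal K$. Hence (P3) is equivalent to

$$G(x,y)\in\mathcal K^*,\qquad \langle G(x,y),x\rangle\le\|x-y\|^2. \tag{7}$$

The relevant kernels are those of the scalar theory in [8].

**Property 3.1**

(a) $\phi''$ is nonincreasing.

(b) $t^2\phi''(t)$ is nondecreasing.

(c) $\phi'(t)\to-\infty$ as $t\downarrow0$.

This property holds for $-\log t$. It also holds for the three examples of [1], whose second derivatives are $1/t$, $2+t^{-3/2}/4$ and $1/(t+t^2)$.

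Under Property 3.1, $\phi''(0+)=\infty$. We may therefore define, for $\theta,t>0$,

$$\kappa_\theta(t):=\theta\sup\{s>0\mid\phi''(s)\ge\theta^2\phi''(t)\}\in(0,\infty].$$

For instance, $\kappa_\theta(t)=t$ for the logarithm and $\kappa_\theta(t)=t/\theta$ for the entropy.

**Lemma 3.1** *Suppose that Property 3.1 holds, and let $s,t>0$.*

(a) *$\kappa_\theta(t)$ is nonincreasing in $\theta$. It is at least $t$ for $\theta<1$ and at most $t$ for $\theta>1$.*

(b) $\displaystyle \partial_sd(s,t)=s-t-2\int_1^\infty(\kappa_\theta(t)-\theta s)_+\,d\theta-2\int_0^1(\theta s-\kappa_\theta(t))_+\,d\theta.$

(c) $\displaystyle\int_1^\infty\kappa_\theta(t)\,d\theta=\infty.$

*Proof* (a) Suppose that $\phi''(s)\ge\theta^2\phi''(t)$ and $\theta'<\theta$. Property 3.1(b) gives $\phi''(s\theta/\theta')\ge\theta'^2\phi''(t)$, so $\kappa_{\theta'}(t)\ge\theta s$. This proves monotonicity, and clearly $\kappa_1(t)\ge t$. If $\theta>1$, any such $s$ is smaller than $t$. Hence $s^2\theta^2\phi''(t)\le s^2\phi''(s)\le t^2\phi''(t)$, that is, $\theta s\le t$.

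(b) Put $a(\sigma)=\phi''(\sigma)/\phi''(t)$. Then $\theta\sigma\le\kappa_\theta(t)$ if and only if $\theta^2\le a(\sigma)$. By Fubini's theorem,

$$2\int_1^\infty(\kappa_\theta(t)-\theta s)_+\,d\theta=\int_s^\infty(a-1)_+\,d\sigma,\qquad 2\int_0^1(\theta s-\kappa_\theta(t))_+\,d\theta=\int_0^s(1-a)_+\,d\sigma.$$

Since $a$ is nonincreasing and $a(t)=1$, these quantities sum to $\int_t^s(1-a)\,d\sigma=s-t-\partial_sd(s,t)$.

(c) Let $s\downarrow0$ in (b) and use Property 3.1(c). □

Fix $y=\sum_it_ic_i\in\operatorname{int}(\mathcal K)$. Let $I_\theta=\{i\mid\kappa_\theta(t_i)<\infty\}$, and set

$$y_\theta:=\sum_{i\in I_\theta}\kappa_\theta(t_i)c_i,\qquad \mathcal K_\theta:=\{u\in\mathcal K\mid\langle u,c_i\rangle=0\ \text{for all } i\notin I_\theta\}.$$

These objects do not depend on the choice of frame for $y$. We have $\mathcal K_\theta=\mathcal K$ when $\theta>1$, and for all $\theta$ when $\phi''(\infty)=0$. Define

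$$D_\phi(x,y):=\frac12\|x-y\|^2+\int_1^\infty\|(y_\theta-\theta x)_+\|^2\,\frac{d\theta}{\theta}-\int_0^1\|\Pi_{\mathcal K_\theta}(\theta x-y_\theta)\|^2\,\frac{d\theta}{\theta}. \tag{8}$$

**Proposition 3.1** *Let $\mathcal K$ be any symmetric cone. Then $d$ has an exact extension to $\mathcal K$ if and only if $\phi$ has Property 3.1. In that case, $D_\phi$ is an exact extension.*

*Proof* Suppose that $D$ is an exact extension. Take $x=se$ and $y=te$. By (P2), $\langle G,e\rangle=r(s-t-\partial_sd(s,t))$. Thus (7) gives $0\le s-t-\partial_sd(s,t)\le(s-t)^2/s$, or

$$t^2\phi''(t)(1/t-1/s)\le\phi'(s)-\phi'(t)\le\phi''(t)(s-t).$$

Interchanging $s$ and $t$ and adding yields Property 3.1(a) and (b). Since $G\in\mathcal K$, we have $\|G\|\le\langle G,e\rangle$. So (P1), with $s\downarrow0$, gives Property 3.1(c).

Conversely, assume Property 3.1. Write

$$u_\theta(x):=\begin{cases}(y_\theta-\theta x)_+,&\theta>1,\\ \Pi_{\mathcal K_\theta}(\theta x-y_\theta),&\theta<1,\end{cases}\qquad Q_\theta(x):=\|u_\theta(x)\|^2.$$

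Both are measurable in $\theta$, because each $\kappa_\theta(t_i)$ is monotone.

*Convexity and differentiability.* For $\theta<1$, (5) and $\langle u_\theta,y_\theta\rangle\ge0$ give $\|u_\theta(x)\|\le\theta\|x\|$. Hence the last integral in (8) is finite and $C^1$ on the whole space. By (6), $\theta^2\|x\|^2-Q_\theta(x)$ is convex in $x$. Therefore so is

$$\frac12\|x\|^2-\int_0^1Q_\theta(x)\frac{d\theta}\theta=\int_0^1\big(\theta^2\|x\|^2-Q_\theta(x)\big)\frac{d\theta}\theta.$$

The first integral in (8) is convex, and it is lower semicontinuous by Fatou's lemma. Thus $D_\phi(\cdot,y)$ is closed and convex.

For $\theta>1$ we have $y-y_\theta\in\mathcal K$, so $u_\theta(x)=0$ as soon as $\theta x-y\in\mathcal K$. This happens for all large $\theta$, locally uniformly in $x\in\operatorname{int}(\mathcal K)$. We may therefore differentiate under the integral signs on $\operatorname{int}(\mathcal K)$. The gradient is continuous, and

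$$G(x,y)=2\int_0^\infty u_\theta(x)\,d\theta\in\mathcal K^*. \tag{9}$$

By Lemma 3.1(a), $u_\theta(y)=0$ for all $\theta\ne1$. So the value and the gradient vanish at $y$.

*Boundary behavior.* If $x\notin\mathcal K$, choose a unit vector $u\in\mathcal K^*$ with $\langle u,x\rangle<0$. Then $\|u_\theta(x)\|\ge\theta|\langle u,x\rangle|$ for $\theta>1$, and $D_\phi(x,y)=+\infty$.

If $\bar x$ is a boundary point, choose a unit vector $u\in\mathcal K^*$ with $\langle u,\bar x\rangle=0$. Then $\|u_\theta(\bar x)\|\ge\langle u,y_\theta\rangle$ for $\theta>1$. Since $y$ is interior, there is $c>0$ with $\langle v,y\rangle\ge c\|v\|$ for all $v\in\mathcal K^*$. By (9), Fatou's lemma and Lemma 3.1(c),

$$\liminf_{x\to\bar x}\langle G(x,y),y\rangle\ge2c\int_1^\infty\langle u,y_\theta\rangle\,d\theta=\infty.$$

This completes (P1).

*Common frames.* Let $x=\sum_is_ic_i$. Then $u_\theta(x)=\sum_i(\kappa_\theta(t_i)-\theta s_i)_+c_i$ for $\theta>1$, and $u_\theta(x)=\sum_i(\theta s_i-\kappa_\theta(t_i))_+c_i$ for $\theta<1$. By (9) and Lemma 3.1(b), $\nabla_1D_\phi(x,y)=\sum_i\partial_sd(s_i,t_i)c_i$. Integration from $y$ to $x$ gives (P2).

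*The inequality.* Fix $x\in\operatorname{int}(\mathcal K)$, and let $\theta'$ lie strictly between $\theta$ and $1$. By Lemma 3.1(a), $u_\theta\in\mathcal K_\theta\subseteq\mathcal K_{\theta'}$. The same lemma shows that $\langle u_\theta,y_{\theta'}-y_\theta\rangle$ is nonnegative if $\theta>1$ and nonpositive if $\theta<1$. Using $u_\theta$ as a trial vector in formula (5) for $Q_{\theta'}$, we obtain in both cases

$$Q_{\theta'}\ge Q_\theta+2|\theta-\theta'|\,\langle u_\theta,x\rangle. \tag{10}$$

Here $\langle u_\theta,x\rangle\ge0$. The same argument, with $(1,y,\mathcal K)$ in place of $(\theta',y_{\theta'},\mathcal K_{\theta'})$, shows that

$$Q_\theta\le\|(y-x)_+\|^2\quad(\theta>1),\qquad Q_\theta\le\|(x-y)_+\|^2\quad(\theta<1).$$

By (10), the nonnegative function $\theta\mapsto Q_\theta$ is monotone on each side of $1$, and $2\langle u_\theta,x\rangle\le|dQ_\theta/d\theta|$ almost everywhere. For a monotone function, the integral of the absolute derivative is at most the total variation. Hence, by (9) and (6),

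$$\langle G(x,y),x\rangle\le\|(y-x)_+\|^2+\|(x-y)_+\|^2=\|x-y\|^2.$$

Together with (9), this is (7). □

**Example 3.1** Let $\phi=-\log$, so that $y_\theta=y$. Applying (6) to the last integral in (8) gives

$$D_\phi(x,y)=B_y(x)+\langle x,y\rangle+\tfrac12\|y\|^2,\qquad B_y(x):=\int_0^\infty\big(\|(y-\theta x)_+\|^2-\|y\|^2\mathbf 1_{\theta<1}\big)\frac{d\theta}\theta. \tag{11}$$

A change of variable shows that $B_y(sx)=B_y(x)-\|y\|^2\log s$. Thus, as on the orthant, the distance is a logarithmically homogeneous function plus an affine one.

On the SOC this integral is elementary.

**Proposition 3.2** *Let $\phi=-\log$ and $x,y\in\operatorname{int}(\mathcal K^n)$. Then*

$$D_\phi(x,y)=\langle y^2,\log y-\log x\rangle+\langle y,x-y\rangle-\big(|x_2|^2|y_2|^2-(x_2^Ty_2)^2\big)\chi(x), \tag{12}$$

*where*

$$\chi(x):=\frac{x_1\Lambda(x)-2}{|x_2|^2},\qquad\Lambda(x):=\frac1{|x_2|}\log\frac{\lambda_2(x)}{\lambda_1(x)},$$

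*and $\chi(x):=2/(3x_1^2)$ when $x_2=0$.*

*Proof* If $x_2$ and $y_2$ are linearly dependent, (12) is (P2). Otherwise put

$$a=|x_2|^2,\quad p=x_2^Ty_2,\quad c=|y_2|^2,\quad w=c-p^2/a,\quad \ell=y_1-\theta x_1,\quad R=|y_2-\theta x_2|>0.$$

The spectral values $\ell-R$ and $\ell+R$ of $y-\theta x$ decrease strictly in $\theta$. They vanish at points $0<\theta_1<\theta_2$, respectively, which are the roots of

$$(\det x)\theta^2-2(x_1y_1-p)\theta+\det y=0. \tag{13}$$

Consequently,

$$B_y(x)=\sum_{i=1}^2\Big[(y_1^2+c)\log\theta_i-2(x_1y_1+p)\theta_i+\tfrac12(x_1^2+a)\theta_i^2\Big]+\int_{\theta_1}^{\theta_2}\frac{2\ell R}\theta\,d\theta.$$

Since $R^2=a(\theta-p/a)^2+w$, we have

$$\frac{2\ell R}{\theta}=\frac{d}{d\theta}\Big[\big(2y_1-x_1(\theta-p/a)\big)R\Big]-\frac{2y_1p+x_1w}{R}+\frac{2y_1c}{\theta R}.$$

A primitive of $1/R$ is $a^{-1/2}\log\big(R+\sqrt a(\theta-p/a)\big)$. The argument of the logarithm equals $\theta_2\lambda_2(x)-y_1-p/\sqrt a$ at $\theta_2$, and $y_1-p/\sqrt a-\theta_1\lambda_1(x)$ at $\theta_1$. By the value of $\theta_1+\theta_2$ from (13), the ratio of these numbers is $\lambda_2(x)/\lambda_1(x)$. Hence $\int_{\theta_1}^{\theta_2}d\theta/R=\Lambda(x)$. The substitution $\theta\mapsto1/\theta$ exchanges $x$ and $y$, and gives $\int_{\theta_1}^{\theta_2}d\theta/(\theta R)=\Lambda(y)$.

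Using $R=\ell$ at $\theta_1$, $R=-\ell$ at $\theta_2$, and then (13), the terms without logarithms add up to

$$\sum_{i=1}^2\Big[-\frac{\det x}2\theta_i^2+\Big(x_1y_1-p+\frac{p\det x}a\Big)\theta_i-2y_1^2-\frac{x_1y_1p}a\Big]=\det y-4y_1^2-\frac{2p^2}a=2w-\frac32\|y\|^2.$$

Finally, $\theta_1\theta_2=\det y/\det x$ and $\langle y^2,\log x\rangle=(y_1^2+c)\log\det x+2y_1p\Lambda(x)$. Therefore

$$B_y(x)=\langle y^2,\log y-\log x\rangle-w\,(x_1\Lambda(x)-2)-\tfrac32\|y\|^2,$$

and (11) yields (12). □

The first two terms of (12) are exactly $H_\phi(x,y)$. Section 5 shows that the third cannot be omitted.

The logarithmic construction needs no Jordan algebra, and we can identify all the cones that admit such a distance. Call $D$ *logarithmic* if each $D(\cdot,y)$ is an affine function plus a function $B$ satisfying $B(sx)=B(x)-\beta\log s$, with $\beta$ depending only on $y$.

**Proposition 3.3** *Let $C$ be a closed, pointed, convex cone with nonempty interior in a Euclidean space. There is a logarithmic $D$ satisfying (P1) and (P3), with $C$ in place of $\mathcal K$, if and only if $C\subseteq C^*$.*

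*Proof* For such a $D$, the gradient $\nabla_1D(sy,y)=(1/s-1)\nabla B(y)$ stays bounded as $s\to\infty$. By (7), $y=\lim_{s\to\infty}G(sy,y)/s\in C^*$ for every $y\in\operatorname{int}(C)$.

Conversely, let $C\subseteq C^*$. In (8), take $y_\theta=y$, and project onto $C^*$ in the first integral and onto $C$ in the second. All the vectors $u_\theta$ then lie in $C^*$, so $\langle u_\theta,x\rangle\ge0$ and $\langle u_\theta,y\rangle\ge0$ for $x\in C$. Also $u_\theta(y)=0$, because $y\in C\cap C^*$. With these facts, the proofs of (P1), (P3) and (11) apply as written. The last step of (P3) is now the identity $\|\Pi_{C^*}(y-x)\|^2+\|\Pi_C(x-y)\|^2=\|x-y\|^2$ from (6). □

## 4 Proximal-Like Algorithm for Monotone Problems

Let $D$ satisfy (P1), let $\nu>0$, and put

$$\mathcal D(\zeta,\xi):=D(A\zeta+b,A\xi+b)+\frac\nu2\|A(\zeta-\xi)\|^2.$$

Given steps $\mu_k>0$, the algorithm is

$$\zeta^0\in\operatorname{int}(\mathcal F),\qquad 0\in\mu_kT(\zeta^k)+\nabla_1\mathcal D(\zeta^k,\zeta^{k-1}),\quad k\ge1. \tag{14}$$

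We assume the following.

- **(A1)** $A\zeta+b\in\operatorname{int}(\mathcal K)$ for some $\zeta\in\operatorname{dom}T$.
- **(A2)** $A$ is injective.

Under (A1), $\operatorname{int}(\mathcal F)=\{\zeta\mid A\zeta+b\in\operatorname{int}(\mathcal K)\}$. A sum of two maximal monotone operators is maximal when the domain of one meets the interior of the domain of the other [18]. In particular, $T+N_{\mathcal F}$ is maximal monotone, so the solution set $\mathcal F^*$ of (1) is closed and convex.

**Lemma 4.1** *Under (P1), (A1) and (A2), the iteration (14) defines a unique sequence in $\operatorname{int}(\mathcal F)$.*

*Proof* The function $\mathcal D(\cdot,\zeta^{k-1})$ is closed and strongly convex. By (P1) and [19, Theorems 23.9 and 26.1], its subdifferential is its gradient on $\operatorname{int}(\mathcal F)$ and is empty elsewhere. The sum of this subdifferential and $\mu_kT$ is maximal and strongly monotone, so it has exactly one zero. □

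The next result applies to $D=D_\phi$ for every kernel with Property 3.1. Once (P3) is available, the proof follows the familiar pattern of [6–8] and of inexact proximal methods [20].

**Proposition 4.1** *Assume (P1), (P3), (A1), (A2) and $\mathcal F^*\neq\emptyset$. Let $\sigma_N=\sum_{k=1}^N\mu_k$.*

(a) *Let $T=\partial f$ with $f$ closed, proper and convex, and let $\nu\ge1$. Then*
$$f(\zeta^N)-f(\zeta^*)\le\frac{(1+\nu)\|A(\zeta^0-\zeta^*)\|^2}{2\sigma_N},\qquad\forall\zeta^*\in\mathcal F^*.$$
*If $\sigma_N\to\infty$, then $\{\zeta^k\}$ converges to a minimizer of $f$ on $\mathcal F$.*

(b) *Let $T$ be any maximal monotone operator, $\nu>1$ and $\inf_k\mu_k>0$. Then $\{\zeta^k\}$ converges to a point $\zeta^\infty\in\mathcal F^*$.*

(c) *In (b), suppose also that, for some $c>0$,*
$$\operatorname{dist}(\zeta,\mathcal F^*)\le c\operatorname{dist}\big(0,(T+N_{\mathcal F})(\zeta)\big)$$
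*for all $\zeta$ near $\zeta^\infty$. Then the convergence is R-linear.*

*Proof* Write $x^k=A\zeta^k+b$, $\Delta_k=\|x^k-x^{k-1}\|$, and let $v^k\in T(\zeta^k)$ be the element in (14). For $\zeta\in\mathcal F$ and $z=A\zeta+b$, (3) gives

$$\mu_k(v^k)^T(\zeta^k-\zeta)\le\frac{1+\nu}2\big(\|z-x^{k-1}\|^2-\|z-x^k\|^2\big)-\frac{\nu-1}2\Delta_k^2. \tag{15}$$

For $\zeta\in\mathcal F^*$ the left side is nonnegative, so $\|z-x^k\|$ is nonincreasing. By (A2), the sequence is bounded, and it converges as soon as one accumulation point lies in $\mathcal F^*$.

(a) The point $\zeta^k$ minimizes $\mu_kf+\mathcal D(\cdot,\zeta^{k-1})$, so $f(\zeta^k)$ is nonincreasing. The left side of (15) is at least $\mu_k(f(\zeta^k)-f(\zeta))$, and summation gives the bound. If $\sigma_N\to\infty$, lower semicontinuity makes every accumulation point a minimizer. By (A1), the minimizers are exactly the points of $\mathcal F^*$.

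(b) Summing (15) at a solution shows that $\Delta_k\to0$. Hence the right side of (15) tends to zero for each fixed $\zeta\in\mathcal F$. If $v\in(T+N_{\mathcal F})(\zeta)$, monotonicity then gives $\limsup_kv^T(\zeta^k-\zeta)\le0$. By maximality, every accumulation point is a zero of $T+N_{\mathcal F}$.

(c) Let $\hat\zeta$ solve
$$0\in\mu_k(T+N_{\mathcal F})(\hat\zeta)+(1+\nu)A^*A(\hat\zeta-\zeta^{k-1}),$$
and put $\hat x=A\hat\zeta+b$. Monotonicity, (14) and (7) yield

$$(1+\nu)\|x^k-\hat x\|^2\le\langle G(x^k,x^{k-1}),x^k-\hat x\rangle\le\Delta_k^2.$$

Thus $\|\hat x-x^{k-1}\|\le2\Delta_k$. Let $\delta_k$ be the distance from $x^k$ to $A\mathcal F^*+b$. For large $k$, the error bound at $\hat\zeta$ gives $\delta_{k-1}\le C\Delta_k$, with a constant $C\ge1$. By (15),

$$\delta_k^2\le\Big(1-\frac{\nu-1}{(\nu+1)C^2}\Big)\delta_{k-1}^2.$$

Since distances to solutions are nonincreasing, $\|A(\zeta^k-\zeta^\infty)\|\le2\delta_k$. □

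**Remark 4.1** Part (c) fails for the algorithm of [1]. Take $A\zeta+b=(1,\zeta)\in\mathbb R^3$ and $f(\zeta)=-\zeta_1$. The error bound holds, because $f$ grows quadratically on the unit disc. The kernel $\psi(\zeta)=\operatorname{tr}\phi(A\zeta+b)$ is radial, so the iterate $\zeta^k$ of [1] is parallel to $\nabla\psi(\zeta^k)=\nabla\psi(\zeta^0)+\sigma_k(1,0)$. Unless $\zeta^0_2=0$, its angle with the solution is of exact order $1/\sigma_k$.

## 5 Nonconvergence with the Rescaled Quasi D-Function

In this section $\mathcal K=\mathcal K^n$ with $n\ge3$. For $y_2\ne0$, let $P_y$ be the orthogonal projector onto the complement of $\operatorname{span}\{e,y\}$. We first compute the weight that $H_\phi$ gives to these angular directions.

**Lemma 5.1** *Let $\phi\in C^3(0,\infty)$ have Property 3.1.*

(a) *$H_\phi$ satisfies (P2). If $H_\phi(\cdot,y)$ is convex on $\operatorname{int}(\mathcal K^n)$ for every $y$, then its closure satisfies (P1).*

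(b) *The Hessian $\nabla_1^2H_\phi(x,y)$ is jointly continuous where $x_2,y_2\ne0$, and*
$$\nabla_1^2H_\phi(y,y)=I+\big(\omega(y_1,|y_2|)-1\big)P_y \tag{16}$$
*for a $C^1$ function $\omega(\tau,\rho)$ on $\{0<\rho<\tau\}$.*

(c) *If $\partial_\tau\omega\equiv0$, then $t\phi''(t)$ is constant.*

*Proof* Put $g=1/\phi''$. Expanding (4) in the frames of $x$ and $y$ gives

$$H_\phi(x,y)=\sum_{i,j=1}^2\langle c_i(x),c_j(y)\rangle\,d(\lambda_i(x),\lambda_j(y)). \tag{17}$$

(a) Formula (17) implies (P2). The gradient is $\nabla_1H_\phi(x,y)=\nabla\phi(x)g(y)-(g\phi')(y)$, which vanishes at $x=y$. Its inner product with $c_1(x)$ is $\phi'(\lambda_1(x))\langle g(y),c_1(x)\rangle+O(1)$. Since $g(y)\in\operatorname{int}(\mathcal K^n)$, this tends to $-\infty$ at the boundary.

(b) Continuity follows from (17). The function $H_\phi(\cdot,y)$ is invariant under all orthogonal maps fixing $e$ and $y$. So its Hessian at $y$ is block diagonal and is a multiple $\omega$ of the identity on the range of $P_y$. On $\operatorname{span}\{e,y\}$ it is the identity, by (P2).

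To find $\omega$, let $s=\tau-\rho$ and $t=\tau+\rho$ be the spectral values of $y$, and obtain $x$ by rotating $y_2$. With $p=\langle c_1(x),c_2(y)\rangle$, we have

$$H_\phi(x,y)=p\,[d(s,t)+d(t,s)],\qquad\|x-y\|^2=2p\,(t-s)^2.$$

Letting $x\to y$ and using Taylor's formula, we get

$$\omega=\frac{d(s,t)+d(t,s)}{(t-s)^2}=\int_0^1\frac{(1-u)g(s)+u\,g(t)}{g((1-u)s+ut)}\,du. \tag{18}$$

(c) Property 3.1 and (18) give $(s/t)^2\le\omega\le(t/s)^2$. Hence $\omega(\tau,\rho)\to1$ as $\tau\to\infty$ with $\rho$ fixed, and $\partial_\tau\omega\equiv0$ forces $\omega\equiv1$.

Suppose that $g$ differs from one of its chords. Let $(s,t)$ be a component of the set where they differ. On this interval $g$ lies strictly on one side of its chord over $[s,t]$, so $\omega\ne1$ by (18). Therefore $g$ is affine. As $g(0+)=0$, it is linear. □

The counterexample uses only (P1) and the form (16) of the Hessian, so it applies to other candidate distances too. Its proof is an averaging argument of the classical Poincaré–Pontryagin kind. Let $J(\zeta_1,\zeta_2)=(-\zeta_2,\zeta_1)$.

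**Proposition 5.1** *Let $D$ satisfy (P1) and the conclusion of Lemma 5.1(b), with $\partial_\tau\omega\not\equiv0$. Then there is a problem (1) with $m=2$ that satisfies (A1) and (A2) and has the following properties.*

(a) *$\mathcal F$ is compact, $T(\zeta)=-J(\zeta-\zeta^*)$, and $\zeta^*\in\operatorname{int}(\mathcal F)$ is the only solution.*

(b) *There are $\delta_0>0$ and a nonempty open set $U_0\subset\operatorname{int}(\mathcal F)$ such that, for every $\nu>0$, there is $\bar\mu>0$ for which the iterates (14) satisfy*
$$|\zeta^k-\zeta^*|\ge\delta_0\quad\text{for all }k$$
*whenever $\zeta^0\in U_0$ and all $\mu_k\le\bar\mu$. In particular, this holds for every constant step in $(0,\bar\mu]$.*

*Proof* *The feasible set.* Put $N(\tau,\rho)=(\omega(\tau,\rho)-1)/\rho^2$, and choose $0<\rho_0<\tau_0$ with $\partial_\tau N(\tau_0,\rho_0)\ne0$. Cut the cone by the tilted plane

$$A\zeta+b=(\tau_0+\zeta_1\sin\alpha,\ \zeta_1\cos\alpha,\ \zeta_2,\ 0,\dots,0).$$

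For small $\alpha$, $\mathcal F$ is a compact ellipse whose interior contains the circle $|\zeta|=\rho_0$.

For $y=A\zeta+b$ with $\zeta\ne0$, and $h\in\mathbb R^2$, we have $\|Ah\|^2=2|h|^2$ and $\|P_yAh\|^2=2\cos^2\alpha\,(h^TJ\zeta)^2/|y_2|^2$. By (16),

$$\nabla_1^2\mathcal D(\zeta,\zeta)=2(1+\nu)M(\zeta),\qquad M(\zeta):=I+\frac{q(\zeta)}{1+\nu}(J\zeta)(J\zeta)^T, \tag{19}$$

where

$$q(\zeta):=\cos^2\alpha\;N\Big(\tau_0+\zeta_1\sin\alpha,\ \sqrt{\zeta_1^2\cos^2\alpha+\zeta_2^2}\Big).$$

The matrix $M(\zeta)$ is positive definite, since $\mathcal D(\cdot,\zeta)$ is strongly convex.

Let $\gamma(\zeta)=|\zeta|^2\zeta_1q(\zeta)$, and let $\bar\gamma$ be its mean over the circle $|\zeta|=\rho_0$. As a function of $\alpha$, this mean vanishes at $0$ and has derivative $\rho_0^4\,\partial_\tau N(\tau_0,\rho_0)/2\ne0$ there. Fix a small $\alpha$ with $\bar\gamma\ne0$.

Next fix $\delta\in(0,\rho_0/2)$ so small that the annulus $\mathcal A=\{\rho_0-\delta\le|\zeta|\le\rho_0+\delta\}$ lies in $\operatorname{int}(\mathcal F)$ and

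$$|\gamma(\zeta)-\gamma(\rho_0\zeta/|\zeta|)|\le|\bar\gamma|/2,\qquad\forall\zeta\in\mathcal A. \tag{20}$$

*The solution and a Lyapunov function.* Let $\vartheta$ be the polar angle of $\zeta$. Choose a $2\pi$-periodic $C^1$ function $W$ with $W'(\vartheta)=\bar\gamma-\gamma(\rho_0\cos\vartheta,\rho_0\sin\vartheta)$. Set

$$\zeta^*=(0,\varepsilon),\qquad L(\zeta)=\frac12|\zeta-\zeta^*|^2+\frac{\varepsilon W(\vartheta)}{1+\nu},\qquad U=\{\zeta\in\operatorname{int}(\mathcal F)\setminus\{0\}\mid L(\zeta)\ge\rho_0^2/2\}.$$

As $\varepsilon\to0$, $L$ tends to $|\zeta|^2/2$ uniformly on $\mathcal F\setminus\{0\}$ and in $\nu>0$. We can therefore fix $\varepsilon$, independently of $\nu$, such that $\varepsilon\bar\gamma>0$, $|\varepsilon|<\rho_0/2$, and

$$\{\zeta\in\operatorname{int}(\mathcal F)\mid|\zeta|\ge\rho_0+\delta/2\}\ \subseteq\ U\ \subseteq\ \{\zeta\mid|\zeta|\ge\rho_0-\delta/2\}. \tag{21}$$

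The point $\zeta^*$ is the only zero of $T$, and hence the only interior solution. Since $\mathcal F^*$ is convex, it is the only solution. This proves (a).

*Outward drift.* On $\mathcal A$, put $v(\zeta)=M(\zeta)^{-1}J(\zeta-\zeta^*)$. The vector $J\zeta$ is an eigenvector of $M(\zeta)$, so $v^TJ\zeta$ is a positive multiple of $\zeta^T(\zeta-\zeta^*)>0$.

Moreover, $(\zeta-\zeta^*)^TMv=0$ and $(\zeta-\zeta^*)^TJ\zeta=-\varepsilon\zeta_1$. By (19),

$$(\zeta-\zeta^*)^Tv=\frac{\varepsilon\zeta_1q(\zeta)}{1+\nu}\,v^TJ\zeta.$$

Since $\nabla\vartheta=J\zeta/|\zeta|^2$, it follows from (20) that

$$\nabla L(\zeta)^Tv(\zeta)=\frac{\varepsilon}{1+\nu}\Big(\bar\gamma+\gamma(\zeta)-\gamma(\rho_0\zeta/|\zeta|)\Big)\frac{v^TJ\zeta}{|\zeta|^2}>0,\qquad\forall\zeta\in\mathcal A. \tag{22}$$

For fixed $\nu$, compactness gives a positive lower bound in (22).

*The iterates.* Fix $\nu>0$. Iteration (14) reads $\nabla_1\mathcal D(\zeta^k,\zeta^{k-1})=\mu_kJ(\zeta^k-\zeta^*)$. Strong convexity gives

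$$|\zeta^k-\zeta^{k-1}|\le\mu_k\operatorname{diam}(\mathcal F)/(2\nu). \tag{23}$$

By (19), (23) and continuity of the Hessian,

$$\zeta^k-\zeta^{k-1}=\frac{\mu_k}{2(1+\nu)}\big(v(\zeta^{k-1})+o(1)\big)\qquad\text{as }\mu_k\to0,$$

uniformly for $\zeta^{k-1}\in\mathcal A$. In view of (22), we can choose $\bar\mu>0$ such that $L(\zeta^k)>L(\zeta^{k-1})$ whenever $\zeta^{k-1}\in\mathcal A$ and $\mu_k\le\bar\mu$. By (23), we may also arrange that every step has length at most $\delta/2$.

Now let $\zeta^{k-1}\in U$. If $\zeta^{k-1}\in\mathcal A$, then $L$ increases and $\zeta^k\in U$. Otherwise $|\zeta^{k-1}|>\rho_0+\delta$ by (21), so $|\zeta^k|\ge\rho_0+\delta/2$ and again $\zeta^k\in U$. Thus $U$ is invariant. Part (b) follows from (21), with $U_0=\{\zeta\in\operatorname{int}(\mathcal F)\mid|\zeta|>\rho_0+\delta/2\}$ and $\delta_0=\rho_0/4$. □

We can now classify the kernels for which rescaling the quasi D-function succeeds.

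**Proposition 5.2** *Let $n\ge3$, let $\phi\in C^3(0,\infty)$ have Property 3.1, and suppose that $H_\phi(\cdot,y)$ is convex for every $y\in\operatorname{int}(\mathcal K^n)$. The following are equivalent.*

(a) *Up to a positive factor and an affine term, $\phi(t)=t\log t$.*

(b) *$H_\phi$ satisfies (P3).*

(c) *There is $\nu>0$ such that (14), with $D=H_\phi$, converges to a solution for every solvable problem (1) satisfying (A1) and (A2), every starting point and every constant step.*

*If (a) fails, the conclusion of Proposition 5.1 holds for $D=H_\phi$.*

*Proof* Lemma 5.1(a) and Proposition 4.1(b) show that (b) implies (c). If (a) fails, Lemma 5.1 verifies the hypotheses of Proposition 5.1, so (c) fails.

It remains to derive (b) from (a). Factors and affine terms do not change $H_\phi$, so let $\phi(t)=t\log t$. By operator convexity,

$$E(x,y):=\phi(x)-\phi(y)-\nabla\phi(y)(x-y)\in\mathcal K^n.$$

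Since $\nabla\phi(y)y=y\circ\phi'(y)=\phi(y)+y$, we have

$$H_\phi(x,y)=\langle y,\phi(x)\rangle-\langle x,\phi(y)\rangle-\langle y,x-y\rangle=\langle y,E(x,y)\rangle\ge0.$$

The middle expression gives $H_\phi(x,y)+H_\phi(y,x)=\|x-y\|^2$. It also gives

$$G(x,y)=x+\phi(y)-\nabla\phi(x)y=E(y,x)\in\mathcal K^n.$$

Hence $\langle G(x,y),x\rangle=H_\phi(y,x)\le\|x-y\|^2$, which proves (7). □

**Example 5.1** The convexity hypothesis holds whenever $\phi$ is operator convex, since $\phi''(y)^{-1}\in\mathcal K^n$. This covers $-\log t$ and the kernel $t^2-\sqrt t$ of [1, Example 3.2]. It also covers [1, Example 3.3], whose kernel is $-\int_0^1\log(t+u)\,du$ plus an affine function.

For each of these three kernels, $H_\phi$ fails on the problem given by Proposition 5.1. With $\nu>1$, the algorithm using $D_\phi$ converges linearly on the same problem, from the same starting points and with the same constant steps. Indeed, $|T(\zeta)|=|\zeta-\zeta^*|$, so Proposition 4.1(c) applies.

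## 6 Conclusions

Among convex rescaled quasi D-functions with a $C^3$ kernel having Property 3.1, only the entropic one retains the convergence theory of double regularization on $\mathcal K^n$, $n\ge3$. The failure comes from the weight given to angular directions, and no quadratic term repairs it. Formula (8) restores the scalar inequality on every symmetric cone, for every kernel for which this is possible.

The counterexample concerns monotone problems, and we make no claim that $H_\phi$ fails for convex minimization. We have also not studied the cost of the subproblems. A natural next question is whether a suitable multiple of the function $B_y$ in (11) is self-concordant, as it is on the orthant.
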